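# Compressive Learning of Neural Networks: Random Projection Matches Trained and Adaptive Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Error bounds for learning from randomly projected data tell us how many projections are enough for a given network. They leave open whether a better compressor could manage with far fewer. We show that it could not, even if it is nonlinear, fitted to the task, and steered adaptively while each input is read. Suppose that a sensor supports prediction with a class of fully connected networks, in every input dimension, by exchanging $b$ bits with the learner. Then, on a slightly smaller ball, a random projection to $O(b+\log(1/\epsilon))$ dimensions attains the same error, up to an additive $\epsilon$ and any fixed factor greater than one. Depth, width and activations are arbitrary. This determines the required target dimension up to constants: it is the signal-to-noise ratio at which the network's output can be estimated under Gaussian input noise. We also obtain a generalisation bound at this dimension, and a nearly tight lower bound for ReLU networks against all adaptive sensors. The main step is a theorem that simulates any two-way protocol on correlated Gaussian data from one noisy observation.**

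***Index Terms*—Error analysis, Random projection, Adaptive sensing, Communication complexity**

## I. Introduction

Random projection (RP) compresses data without looking at the data or the task. Kabán [1] asked under what conditions a multi-layer perceptron can learn from such data. She gave a sufficient target dimension for two-layer networks that depends on the norms of the weights and not on the number of hidden units.

This raises a further question: how much does a learner lose by accepting a random linear sensor? A nonlinear code might be shorter. A code tuned to the target network might be shorter still, and the learner might do better again by choosing each measurement after seeing the previous ones. We prove that, for dimension-free guarantees, these options together save at most a constant factor, provided that the bits used to tune the sensor are counted.

A *network class* is a sequence $\mathcal H=(\mathcal H_d)_{d\ge1}$ of sets of continuous functions $\mathbb R^d\to[0,1]$ such that

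$$h\in\mathcal H_d,\quad A\in\mathbb R^{d\times d'},\quad \|A\|_{op}\le1\quad\Longrightarrow\quad h\circ A\in\mathcal H_{d'}. \tag{1}$$

This covers any architecture whose fully connected first layer is constrained in spectral norm, Frobenius norm, rank, or the Euclidean norms of its weight vectors. Outputs are clipped to $[0,1]$. We compare three ways to acquire an input $x$.

* **Random projection.** The learner sees $R$ and $Rx$, where $R\in\mathbb R^{k\times d}$ has i.i.d. sub-Gaussian entries of mean 0 and variance 1. We put $\kappa=\max\{3,\mathrm E R_{11}^4\}$.
* **A $b$-round sensor $\Phi$.** For each $d$ there are a shared random seed $\omega$ and arbitrary measurable maps $\Phi_1,\dots,\Phi_b$. In round $i$ the learner chooses a control bit $c_i$ and receives the bit $\Phi_i(\omega,x,c_1,\dots,c_i)$.
* **Gaussian noise $\mathcal G_S$.** The learner sees $x+\xi/\sqrt S$, where $\xi\sim N(0,I_d)$.

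Every data-oblivious $b$-bit code is a $b$-round sensor. An encoder with $a$ bits of trained parameters and $b$ output bits is an $(a+b)$-round sensor. Any two-way protocol with $b$ bits of communication takes $O(b)$ rounds.

The *compressive distortion* of a scheme on the ball of radius $r$ is

$$\Delta_r=\sup_{d}\ \sup_{h\in\mathcal H_d}\ \sup_{\mu}\ \inf\ \big(\mathrm E(\hat y-h(x))^2\big)^{1/2}. \tag{2}$$

Here $x\sim\mu$, the distribution $\mu$ is supported on $\{\|x\|\le r\}$, and $\hat y\in[0,1]$ is the prediction. The infimum is over all strategies of the learner, so both the control bits and the prediction may use full knowledge of $h$ and $\mu$. For an $L_\ell$-Lipschitz loss, $L_\ell\Delta_r$ bounds the excess risk due to compression.

## II. Main result

**Theorem 2.1.** For every $\lambda>1$ there is a constant $C_\lambda$ with the following property. Let $\mathcal H$ be a network class, $\Phi$ a $b$-round sensor, and $\epsilon,\delta\in(0,1/2]$. If $S\ge C_\lambda(b+\log\frac1\epsilon)\log\frac1\delta$, then

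$$\Delta_1(\mathcal G_S)\le(1+\delta)\,\Delta_\lambda(\Phi)+\epsilon. \tag{3}$$

Moreover, for every $S>0$ and $k\ge44\kappa S$,

$$\Delta_1(R)\le\Delta_1(\mathcal G_S)+2^{-k}. \tag{4}$$

Hence $\Delta_1(R)\le(1+\delta)\Delta_\lambda(\Phi)+2\epsilon$ at a target dimension $k=O(\kappa(b+\log\frac1\epsilon)\log\frac1\delta)$.

No parameter of the networks enters the constants. The sensor may be designed for $\mathcal H$, whereas the same projection serves every class. The additive error costs only $\log(1/\epsilon)$ dimensions, so the comparison remains informative when the distortion is very small.

The sensor is required to work on a ball larger by the factor $\lambda$, which may be as close to 1 as we wish. This amounts to multiplying the first-layer weights by $\lambda$. Some charge for control bits is unavoidable, since a sensor told $h$ for free could simply report $h(x)$.

### A. Determining the required target dimension

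Let $k_r(\epsilon)$, $b_r(\epsilon)$ and $S_r(\epsilon)$ be the least positive integers $k,b,S$ at which RP, some sensor, and Gaussian noise, respectively, achieve $\Delta_r\le\epsilon$.

**Corollary 2.2.** Let $\lambda>1$ and $\epsilon\le1/4$. For any two quantities $X,X'\in\{k,b,S\}$,

$$X_1(4\epsilon)\le C\big(X'_\lambda(\epsilon)+\log(1/\epsilon)\big),$$

where $C$ depends only on $\lambda$ and the distribution of the entries of $R$.

Tolerance to Gaussian input noise is therefore necessary and sufficient for compressibility. In particular, statistical lower bounds become lower bounds for all sensors. To illustrate, consider the clipped networks $\sum_{i=1}^Mv_i\max\{w_i^Tx,0\}$ with $\|v\|_2\le1$ and $\|W\|_{op}\le1$.

**Corollary 2.3.** For every $\lambda>1$ there is $c>0$ such that any $b$-round sensor with $\Delta_\lambda(\Phi)\le\epsilon$ on this class satisfies

$$b+\log(1/\epsilon)\ge c\,\frac{M^{1-1/q}}{q^2\epsilon^2}\qquad\text{for all integers }2\le q\le c\min\{\sqrt M,1/\epsilon\}.$$

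For large $M$ and $\epsilon\le c/\lceil\log M\rceil$, this gives $b=\Omega(M/(\epsilon\log M)^2)$. In the other direction, the decoder $h(R^TRx/k)$ of [1] needs only $k=O(\|W\|_{Fro}^2/\epsilon^2)=O(M/\epsilon^2)$. Thus the Frobenius norm in that bound cannot be avoided by any sensor, up to logarithmic factors, although these networks are 1-Lipschitz.

### B. Bounding the generalisation error

A suitable decoder can also be learned from compressed examples. Write $\hat{\mathcal R}_n$ for the empirical Rademacher complexity, and let $\ell$ be a bounded loss that is $L_\ell$-Lipschitz in the prediction.

**Theorem 2.4.** Let the members of $\mathcal H$ be $L$-Lipschitz, with $L\ge1$, and let $\epsilon\le1/2$. Suppose that $\hat{\mathcal R}_n(\mathcal H_d)\le\epsilon$ for every $d$ and every $n$ points in the unit ball. Suppose also that some $b$-round sensor has $\Delta_\lambda(\Phi)\le\epsilon$, and let $k\ge C_\lambda\kappa(b+\log\frac1\epsilon)$ for a suitable $C_\lambda$.

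There is a class $\mathcal F$ of functions on $\mathbb R^k$, independent of $d$, $R$ and the data, with the following property. For any distribution of $(x,y)$ with $\|x\|\le1$, the empirical risk minimiser $\hat h_R\in\mathcal F$ on $N$ examples $(Rx_i,y_i)$ satisfies

$$\mathrm E\,\ell(\hat h_R(Rx),y)\le\inf_{h\in\mathcal H_d}\mathrm E\,\ell(h(x),y)+CL_\ell\left(\epsilon+\sqrt{\frac{n^2\log(3L/\epsilon)+nk\log(2kN)}{N}}\right).$$

The expectation includes $R$ and the training set, and $C$ is absolute. Minimisation to within $L_\ell/N$ suffices.

## III. Comparison with previous work

The bound of [1] is a sufficient condition for one architecture. Reeve and Kabán [2] proved near-minimax rates in the sample size for compressive ensembles, under margin or spectral conditions. RP is also known to be optimal for preserving distances and inner products [3], [4]. These results do not compare RP with arbitrary sensors on a given class of nonlinear predictors. Linear sketches are essentially optimal among turnstile streaming algorithms [5], but that comparison requires the competitor to process additive updates.

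Two-way lower bounds have been obtained for particular functions. Chakrabarti and Regev [6] treated inner products, and Hadar et al. [7] treated the estimation of a scalar correlation. For the quadratic vector-in-subspace problem, Klartag and Regev [8] proved an $\Omega(d^{1/3})$ bound, which Wang [9] recently improved to the optimal $\Omega(\sqrt d)$. Corollary 2.2 determines the two-way complexity of estimation for every network class. Unlike [9], it needs slack in the radius, so it does not address exact subspace membership.

Proposition 4.5 and Theorem 4.6 below are Gaussian counterparts of lifting theorems in communication complexity [10], [11]. Those theorems use gadgets that grow with the input length, whereas our constants are dimension-free. Ghazi, Kamath and Raghavendra [12] reduced the dimension of non-interactive strategies on correlated Gaussians, to a size exponential in a polynomial of the number of outputs.

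Our proof borrows several ideas. Splitting a party's conditional distribution into well-behaved pieces appears in [10], [13]. Wang [9] uses sub-Gaussian pieces and exploits their small Hermite coefficients, with a loss that is polynomial in the degree. We need an estimate without that loss, and Lemma 4.1 provides it by a different, entropic argument. The change of base point in Part III adapts the closure of protocols under restrictions used in [14].

## IV. Proof of Theorem 2.1

We hide the problem in a random subspace, so that the learner and the sensor hold correlated Gaussian data. The probability of each transcript is then a power series in the hidden input. We estimate this series from a noisy copy of the input, and show that the estimates are almost nonnegative. They can therefore be used to sample a transcript.

Let $\gamma$ be the standard Gaussian measure and $\xi\sim\gamma$. For functions, $\mathrm Ef$ and $\|f\|_p$ refer to $\gamma$. Vectors and tensors carry the Euclidean (Frobenius) norm. Constants $C,c,C_0$ are absolute. Put

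$$\mathcal E_z(x)=e^{\langle z,x\rangle-\langle z,z\rangle/2},\qquad T_\rho f(x)=\mathrm Ef(\rho x+\sqrt{1-\rho^2}\,\xi).$$

For a power series $F(z)=\sum_j\langle[F]_j,z^{\otimes j}\rangle$ with symmetric coefficients, let $F^{\le m}$ be its truncation at degree $m$, and define

$$\|F\|_{[s]}^2=\sum_jj!\,s^j\|[F]_j\|^2.$$

We use standard facts about Hermite expansions [15]. For $f\in L^2(\gamma)$, let $\hat f(z)=\mathrm E[f\mathcal E_z]$, which equals $\mathrm Ef(z+\xi)$ for real $z$. Its Hermite tensors are $f_j=\sqrt{j!}\,[\hat f]_j$, and $\|\hat f\|_{[s]}=\|T_{\sqrt s}f\|_2$ for $s\le1$. If $\|F\|_{[s]}<\infty$, there is a unique $\psi=U_sF\in L^2(\gamma)$ with $\hat\psi(z)=F(\sqrt s\,z)$. Parseval's identity and Nelson's hypercontractive inequality give

$$\|U_sF\|_2=\|F\|_{[s]},\qquad\|U_sF\|_q\le\|F\|_{[(q-1)s]}\quad(q\ge2). \tag{5}$$

The Cauchy–Schwarz inequality and the binomial theorem give

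$$\|FF'\|_{[s/2]}\le\|F\|_{[s]}\|F'\|_{[s]}, \tag{6}$$

$$\sum_ja^j\|[F(u+\cdot)]_j\|\le\sum_j(\|u\|+a)^j\|[F]_j\|\quad(a\ge0). \tag{7}$$

Finally, suppose that a probability measure $\nu_0$ satisfies $\int e^{\langle z,x\rangle}d\nu_0\le e^{a+K\|z\|^2/2}$ for all $z$. The variational formula for relative entropy [16], optimised over $z$, shows that every probability measure $\nu$ satisfies

$$\Big\|\int x\,d\nu\Big\|^2\le2K\big(a+\mathrm{KL}(\nu\|\nu_0)\big). \tag{8}$$

### A. Part I: Hermite coefficients of sub-Gaussian densities

For a density bounded by $e^B$, hypercontractivity gives $\|\hat f\|_{[s]}\le e^{Bs}$. For a sub-Gaussian density we can replace $s$ by $s^2$, up to constants.

**Lemma 4.1.** Let $B\ge1$. Suppose that a complex-valued $f$ has $\|f\|_4\le e^B$ and $\int|f|e^{\langle z,x\rangle}d\gamma\le e^{2\|z\|^2}$ for all real $z$. Then $\|\hat f\|_{[s]}\le Ce^{CBs^2}$ for $s\le1/4$.

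*Proof.* Put $f^*=1+\min\{|f|,e^{2B}\}$, so that $1\le\mathrm Ef^*\le2$. Let $g=T_{1/\sqrt2}f^*/\mathrm Ef^*$ and $\Psi(t)=\|T_{\sqrt t}\,g\|_2^2\ge1$. The function $|f|\mathbf 1(|f|>e^{2B})$ has $L^2$ norm at most 1. Since $T_\rho$ is a positive contraction,

$$\|\hat f\|_{[s]}\le1+2\sqrt{\Psi(2s)}.$$

We need two properties of $g$. First, each probability measure $(T_\rho g)\gamma$ has moment generating function at most $2e^{2\|z\|^2}$. This holds for $f^*\gamma/\mathrm Ef^*$ and is preserved by smoothing. Second, $\nabla\log g(x)$ is the mean of the probability density proportional to $f^*((x+\cdot)/\sqrt2)$. That density is at most $2e^{2B}$, so (8) gives $\|\nabla\log g\|^2\le6B$.

Fix $t\le1/2$ and independent $W,V\sim\gamma$. Set

$$Z=g(\sqrt t\,W+\sqrt{1-t}\,V),\qquad Z_W=\mathrm E[Z\mid W],\qquad Z_V=\mathrm E[Z\mid V].$$

Then $\Psi(t)=\mathrm E[Z_WZ]$. The Hermite expansion and Gaussian integration by parts give

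$$\Psi'(t)=\|T_{\sqrt t}\nabla g\|_2^2=\frac1{1-t}\,\mathrm E\Big[Z_W^2\,\big\|\mathrm E[VZ/Z_W\mid W]\big\|^2\Big].$$

For fixed $W$, apply (8) to the densities $Z/Z_W$ and $Z_V$ of the variable $V$, with $K=4$ and $a=\log2$. Then apply Jensen's inequality under the joint density $Z_WZ/\Psi(t)$. This yields

$$\frac{\Psi'(t)}{\Psi(t)}\le16\left(\log2+\mathrm E\Big[\frac{Z_WZ}{\Psi(t)}\log\frac{Z}{Z_WZ_V}\Big]\right)\le16\left(\log2+\log\frac{\mathrm E[Z^2/Z_V]}{\Psi(t)}\right).$$

For fixed $V$, the function $\log Z$ is $\sqrt{6Bt}$-Lipschitz in $W$. Gaussian concentration [16] and Jensen's inequality give

$$\mathrm E[Z^2\mid V]\le e^{12Bt+2\mathrm E[\log Z\mid V]}\le e^{12Bt}Z_V^2.$$

Hence $(\log\Psi)'(t)\le16(\log2+12Bt)$. Integrating from $\Psi(0)=1$ finishes the proof. ∎

Fix an integer $m\ge1$. Call a probability density $g$, relative to $\gamma$, *flat* if

$$\|g\|_8\le e^{16m},\qquad\int g\,e^{\langle z,x\rangle}d\gamma\le e^{\|z\|^2}\quad\text{for all real }z.$$

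Call $f$ *regular* if $f\gamma$ is the translate of a flat $g\gamma$ by a vector $y$ with $\|y\|^2\le16m$. In that case $\hat f(z)=e^{\langle y,z\rangle}\hat g(z)$, so

$$f_j=\sum_{i+l=j}\frac{\sqrt{j!}}{i!\sqrt{l!}}\ \mathrm{Sym}(y^{\otimes i}\otimes g_l). \tag{9}$$

**Lemma 4.2.** Let $g$ be flat and $1\le j=i+l\le m$. Contracting $g_j$ with any real unit vectors $v_1,\dots,v_i$ leaves a tensor of order $l$ with

$$\|g_j[v_1,\dots,v_i]\|\le C^j(m/l)^{l/4}.$$

The last factor is read as 1 when $l=0$.

*Proof.* Let $v$ be a real unit vector and $\zeta\in\mathbb C$, and put $f=g\,e^{\zeta\langle v,\cdot\rangle}$. By Hölder's inequality and flatness, $e^{-4|\zeta|^2}f$ satisfies the hypotheses of Lemma 4.1 with $B=16m$. Also,

$$\hat g(\zeta v+w)=e^{-\zeta^2/2-\zeta\langle v,w\rangle}\hat f(w),\qquad\|e^{-\zeta\langle v,\cdot\rangle}\|_{[s]}=e^{s|\zeta|^2/2}.$$

By (6), $\|\hat g(\zeta v+\cdot)\|_{[s/2]}\le Ce^{5|\zeta|^2+Cms^2}$ for $s\le1/4$.

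The coefficient of $\zeta^i$ in $[\hat g(\zeta v+\cdot)]_l$ is $\binom ji g_j[v,\dots,v]/\sqrt{j!}$. Cauchy's estimate on $|\zeta|^2=i$, or evaluation at 0 if $i=0$, therefore gives

$$\|g_j[v,\dots,v]\|\le C(2/s)^{l/2}e^{5i+Cms^2}.$$

Take $s=\frac14\sqrt{\max\{l,1\}/m}$. Passing to distinct vectors by polarisation costs a factor of at most $i^i/i!\le e^i$. ∎

**Lemma 4.3.** Every measurable $[0,1]$-valued $\phi$ can be written as a finite sum $\phi=\sum_nc_nf^{(n)}+r$, where the $f^{(n)}$ are regular, $c_n\ge0$, $\|r\|_2\le2e^{-m}$, and $\sum_nc_n\le\mathrm E\phi+2e^{-m}$.

*Proof.* Start with $\psi=\phi$, and repeat the following step while $\mathrm E\psi\ge e^{-2m}$.

Choose $a$ maximising $\hat\psi(a)e^{-\|a\|^2/2}$. Comparison with $a=0$ shows that $\|a\|^2\le4m$ and $\hat\psi(a)\ge e^{-2m}$. By maximality, the probability density $f=\psi\mathcal E_a/\hat\psi(a)$ satisfies

$$\int fe^{\langle z,x\rangle}d\gamma=e^{\langle a,z\rangle+\|z\|^2/2}\,\frac{\hat\psi(a+z)}{\hat\psi(a)}\le e^{2\langle a,z\rangle+\|z\|^2}.$$

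The translate of $f\gamma$ by $-2a$ has density at most $e^{2m}\mathcal E_{-a}$, whose $L^8$ norm is at most $e^{16m}$. Thus $f$ is regular, with $y=2a$.

Now replace $\psi$ by $\psi\exp(-\eta\mathcal E_a)$, where $\eta=e^{-15m}$. The function removed equals $\eta\hat\psi(a)f$, up to an error of $L^2$ norm at most $\frac12\eta^2\|\mathcal E_a^2\|_2\le\frac12\eta^2e^{12m}$.

Each step lowers $\mathrm E\psi$ by at least $\frac12\eta e^{-2m}$, so there are at most $2e^{2m}/\eta$ steps. The errors sum to at most $e^{-m}$ in $L^2$, and the final $\psi$ has $\|\psi\|_2\le e^{-m}$. Taking expectations gives the bound on $\sum_nc_n$. ∎

### B. Part II: Almost nonnegative estimates for one transcript

For $u\in\mathbb R^d$ with $\|u\|<1$, let $\mathbb P_u$ be the law of $(G,Y)$, where $G\in\mathbb R^{D\times d}$ is standard Gaussian and

$$Y=Gu+\sqrt{1-\|u\|^2}\,\zeta,\qquad\zeta\sim N(0,I_D)\text{ independent of }G.$$

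Both marginals are standard Gaussian, and the cross-covariance is the map $K_u:y\mapsto yu^T$. Mehler's formula [15] states that

$$P_{\chi,\phi}(u):=\mathrm E_u[\chi(G)\phi(Y)]=\sum_j\langle\chi_j,K_u^{\otimes j}\phi_j\rangle.$$

In particular, Cauchy–Schwarz gives

$$\|[P_{\chi,\phi}]_j\|\le\|\chi_j\|\,\|\phi_j\|. \tag{10}$$

**Lemma 4.4.** If $g$ is flat and $\chi$ is $[0,1]$-valued, then for $1\le j\le m$,

$$\sqrt{j!}\,\|[P_{\chi,g}]_j\|\le(C_0m)^{j/2}(\mathrm E\chi+4e^{-m}).$$

*Proof.* Decompose $\chi$ by Lemma 4.3. By (10) and Lemma 4.2, the remainder contributes at most $2e^{-m}C^jm^{j/2}$.

Consider a regular piece $f$ with flat part $g'$ and shift $H\in\mathbb R^{D\times d}$. By (9), the degree-$j$ part of $P_{f,g}$ is

$$\sum_{i+l=j}\frac{\sqrt{j!}}{i!\sqrt{l!}}\,\big\langle g'_l,\ K_u^{\otimes l}g_j[Hu,\dots,Hu]\big\rangle.$$

Let $H_1,\dots,H_d$ be the columns of $H$. The coefficient tensor of each inner product has squared norm at most

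$$\|g'_l\|^2\sum_{a_1,\dots,a_i}\|g_j[H_{a_1},\dots,H_{a_i}]\|^2\le C^j(m/l)^{l}\,\|H\|^{2i},$$

by Lemma 4.2 applied to both $g$ and $g'$. Since $\|H\|^2\le16m$ and $l^l\ge l!$,

$$\sqrt{j!}\,\|[P_{f,g}]_j\|\le C^jm^{j/2}\sum_i\binom ji.$$

Summing over the pieces proves the claim. ∎

Write $t_-=\max\{-t,0\}$ and $t_+=\max\{t,0\}$.

**Proposition 4.5.** Let $\chi,\phi$ be $[0,1]$-valued, $q\ge2$, and $0<s\le c/(mq)$. Then

$$\mathrm E\big(U_sP_{\chi,\phi}^{\le m}\big)_-\le e^{-q}P_{\chi,\phi}(0)+Ce^{-m}.$$

*Proof.* The left side is subadditive and positively homogeneous in $\phi$. Decompose $\phi$ by Lemma 4.3. The remainder contributes at most $2e^{-m}$, by (5), (10), and $j!s^j\le1$ for $j\le m$. Since $P_{\chi,\phi}(0)=\mathrm E\chi\,\mathrm E\phi$, it suffices to prove that every regular $f$ satisfies

$$\mathrm E\big(U_sP_{\chi,f}^{\le m}\big)_-\le e^{-q}\mathrm E\chi+10e^{-m}. \tag{11}$$

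Let $f$ have shift $y$ and flat part $g$, and consider the entire function

$$Q(u)=\sum_{l\le m}\frac1{\sqrt{l!}}\big\langle\nabla^l\hat\chi(yu^T),\,K_u^{\otimes l}g_l\big\rangle.$$

Expanding $\nabla^l\hat\chi$ about 0 and using (9) shows that $Q^{\le m}=P_{\chi,f}^{\le m}$.

We next separate the shift from the flat part. Let $G'$ be a standard Gaussian matrix, and put $\chi'=\chi((G'+\cdot)/\sqrt2)$ and $\Lambda=P_{\chi',g}^{\le m}$. We have

$$\hat\chi(Z+Z')=\mathrm E_{G'}\big[\mathcal E_{\sqrt2Z}(G')\,\widehat{\chi'}(\sqrt2Z')\big].$$

Differentiating in $Z'$ at 0, with $Z=yu^T$, gives

$$Q(u)=\mathrm E_{G'}\Big[e^{\sqrt2\langle G'^Ty,u\rangle-\|y\|^2\|u\|^2}\,\Lambda(\sqrt2u)\Big]. \tag{12}$$

Let $0<t\le t_0:=1/(mq\max\{8e^2C_0,64\})$. With further independent $\xi',\xi''\sim N(0,I_d)$, define

$$\Theta=(U_{4t}\Lambda)(\xi'),\qquad\xi=\sqrt{2t}\,G'^Ty+\xi'/\sqrt2+\sqrt{1/2-2t\|y\|^2}\ \xi''.$$

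The vector $\xi$ is standard Gaussian, and (12) says that $Q(u)=\mathrm E[\Theta\,\mathcal E_{u/\sqrt t}(\xi)]$. Therefore

$$U_tQ=\mathrm E[\Theta\mid\xi]. \tag{13}$$

The shift has become a conditional expectation, which cannot increase the expected negative part.

Condition on $G'$, and put $p=\mathrm E\chi'=\Lambda(0)$ and $p'=p+4e^{-m}$. By (5) and Lemma 4.4,

$$\|\Theta-p\|_q\le p'\Big(\sum_{j\ge1}(4C_0mqt)^j\Big)^{1/2}\le p'/e.$$

Also, $\Theta_-\le4e^{-m}+p'\,|(\Theta-p)/p'|^q$. Averaging over $G'$ and using (13), we obtain

$$\mathrm E(U_tQ)_-\le e^{-q}\mathrm E\chi+8e^{-m},\qquad\|Q\|_{[t]}\le2.$$

For $s\le t_0/e^2$, the second bound at $t=t_0$ gives $\|Q-Q^{\le m}\|_{[s]}\le2e^{-m}$. Together with the first bound at $t=s$, this proves (11). ∎

### C. Part III: From a sensor to Gaussian noise

**Theorem 4.6.** Let $0<\rho<1$ and $\epsilon,\delta\in(0,1/2]$. Let $\chi^\tau,\phi^\tau$, for $\tau$ in a finite set $\mathcal T$, be $[0,1]$-valued functions with $\sum_\tau\chi^\tau(G)\phi^\tau(Y)\equiv1$. Put $P^\tau=P_{\chi^\tau,\phi^\tau}$, and suppose that

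$$1/s\ge C_\rho\log(|\mathcal T|/\epsilon)\log(1/\delta).$$

Then there is a randomised rule that sees only $u+\sqrt s\,\xi$ and, for every $\|u\|\le\rho$, outputs each $\tau$ with probability at most $(1+\delta)P^\tau(u)+\epsilon/|\mathcal T|$.

*Proof.* Put $\alpha=(1+\rho)/2$, $\beta=1-\alpha$ and $q=3\log(1/\delta)\ge2$. Let $m$ be an integer to be chosen, with $s\le c\beta^2/(mq)$, and set $p^\tau=(P^\tau)^{\le m}$.

Let $\pi^\tau$ be the unique polynomial with $\mathrm E\pi^\tau(u+\sqrt s\,\xi)=p^\tau(u)$ for all $u$. Since $\sum_\tau P^\tau=1$, linearity gives $\sum_\tau\pi^\tau=1$. The rule outputs $\tau$ with probability

$$\frac{\pi_+^\tau}{\sum_{\tau'}\pi_+^{\tau'}}\le\pi^\tau+\pi_-^\tau,$$

evaluated at the observation. The total probability of $\tau$ is thus at most

$$p^\tau(u)+\mathrm E\big(U_s[p^\tau(u+\cdot)]\big)_-. \tag{14}$$

All coefficient tensors of $P^\tau$ have norm at most 1, by (10). Apply (7) to $P^\tau-p^\tau$, using $\sqrt{j!s^j}\le\beta^j$ for $j\le m$ and $\rho+\beta=\alpha$. This gives

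$$\big\|p^\tau(u+\cdot)-P^\tau(u+\cdot)^{\le m}\big\|_{[s]}\le\alpha^m/\beta. \tag{15}$$

To move the base point to 0, let $\|w\|<\beta$, and take independent pairs $(G_1,Y_1)\sim\mathbb P_{u/\alpha}$ and $(G_2,Y_2)\sim\mathbb P_{w/\beta}$. Then $\sqrt\alpha(G_1,Y_1)+\sqrt\beta(G_2,Y_2)\sim\mathbb P_{u+w}$. Conditioning on the first pair shows that

$$P^\tau(u+w)=\mathrm E\,P_{\chi',\phi'}(w/\beta),$$

where $\chi'=\chi^\tau(\sqrt\alpha G_1+\sqrt\beta\,\cdot)$ and $\phi'=\phi^\tau(\sqrt\alpha Y_1+\sqrt\beta\,\cdot)$. By (10), this identity holds coefficient by coefficient. Proposition 4.5 with parameter $s/\beta^2$, and Jensen's inequality, now give

$$\mathrm E\big(U_s[P^\tau(u+\cdot)^{\le m}]\big)_-\le\delta P^\tau(u)+Ce^{-m}.$$

Together with (15), this bounds (14) by $(1+\delta)P^\tau(u)+C\alpha^m/\beta$. Some $m=O_\rho(\log(|\mathcal T|/\epsilon))$ makes the last term at most $\epsilon/|\mathcal T|$. ∎

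*Proof of (3).* Fix $h\in\mathcal H_d$ and a distribution $\mu$ on the unit ball, and put $\rho=2/(1+\lambda)$. Draw $x\sim\mu$ and $(G,Y)\sim\mathbb P_{\rho x}$, and set

$$z=\frac{Y}{\rho\sqrt D},\qquad A_G=\frac{G^T}{\max\{\sqrt D,\|G\|_{op}\}}.$$

As $D\to\infty$, the law of large numbers gives $\|z\|\to1/\rho<\lambda$ and $A_Gz-x\to0$ in probability. Hence $h(A_Gz)-h(x)\to0$ in $L^2$.

Give $z$ to the sensor in dimension $D$, and give $G$ to the learner. By (1), $h\circ A_G\in\mathcal H_D$. Apply definition (2) to this function and to the law of $z$ conditioned on $G$ and on $\|z\|\le\lambda$. Given $G$, the infimal root mean squared error for $h(A_Gz)$ is then at most $\Delta_\lambda(\Phi)+\Pr(\|z\|>\lambda\mid G)^{1/2}$.

Round predictions to a grid of spacing at most $\epsilon$. For fixed $(\omega,G)$ only finitely many strategies remain, so a best one can be selected measurably. For large $D$, and a suitable fixed seed $\omega$, we obtain a deterministic protocol that predicts $h(x)$ with root mean squared error at most $\Delta_\lambda(\Phi)+\epsilon$.

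Let $\tau$ record the control bits, the replies and the prediction, so that $|\mathcal T|\le4^b(2+1/\epsilon)$. A run produces $\tau$ exactly when $G$ is consistent with the learner's part of $\tau$ and $Y$ is consistent with the sensor's part. The indicators $\chi^\tau(G)$ and $\phi^\tau(Y)$ of these conditions satisfy the hypothesis of Theorem 4.6.

Apply that theorem with $\epsilon^2$ in place of $\epsilon$ and $s=\rho^2/S$, and output the prediction recorded in the sampled $\tau$. This rule sees only $\rho(x+\xi/\sqrt S)$. Its mean squared error is at most

$$(1+\delta)(\Delta_\lambda(\Phi)+\epsilon)^2+\epsilon^2.$$

Taking square roots and replacing $\epsilon$ by $\epsilon/3$ proves (3). ∎

### D. Part IV: From Gaussian noise to random projection

**Lemma 4.7.** Let $\psi:\mathbb R^d\to[0,1]$, $\kappa\ge1$ and $k\ge44\kappa S$. There is a polynomial $Q_\psi$ of degree at most $k$ with the following property. If $V_1,\dots,V_k$ are i.i.d. with mean $x$, $\|x\|\le1$, and covariance at most $\kappa I$, then for every real $y$,

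$$\|Q_\psi(V_1,\dots,V_k)-y\|_{L^2}\le\|\psi(x+\xi/\sqrt S)-y\|_{L^2}+2^{-k}.$$

*Proof.* Put $F(x)=\mathrm E\psi(x+\xi/\sqrt S)$ and $p=F^{\le k}$. By (5), the first term on the right is $\|F(x+\cdot)-y\|_{[1/S]}$, and $\|[F]_j\|\le(eS/j)^{j/2}$. Define the U-statistic

$$Q_\psi=\sum_{j=0}^k\binom kj^{-1}\sum_{J\subseteq\{1,\dots,k\},\,|J|=j}\Big\langle[F]_j,\bigotimes_{a\in J}V_a\Big\rangle.$$

Substituting $V_a=x+(V_a-x)$ yields the same expression with $[p(x+\cdot)]_j$ and $V_a-x$ in place of $[F]_j$ and $V_a$. In this form, which is Hoeffding's decomposition, terms with different $J$ are orthogonal. Hence

$$\mathrm E(Q_\psi-y)^2\le\sum_{j=0}^kw_j\|[p(x+\cdot)-y]_j\|^2,\qquad w_j=\kappa^j\binom kj^{-1}\le\min\{\kappa^j,\ j!S^{-j}\}.$$

Write $p=F-(F-p)$ and apply Minkowski's inequality. The part due to $F$ is at most $\|F(x+\cdot)-y\|_{[1/S]}$. By (7), the part due to $F-p$ is at most

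$$\sum_{j>k}(1+\sqrt\kappa)^j(eS/j)^{j/2}\le2^{-k}.\qquad∎$$

Let $R_a$ be the rows of $R$. The vectors $V_a=R_a\langle R_a,x\rangle$ can be computed from $(R,Rx)$ and have mean $x$. Their covariance is at most $\kappa I$, because $\mathrm E\langle R_a,v\rangle^4\le\kappa$ for every unit $v$. Applying Lemma 4.7 with $y=h(x)$, clipping to $[0,1]$, and averaging over $x\sim\mu$ proves (4). This completes the proof of Theorem 2.1. ∎

## V. Proofs of the remaining results

### A. Proof of Corollary 2.2

Theorem 2.1 leads from sensors to noise and from noise to RP. To close the cycle, we construct an $O(k)$-round sensor with $\Delta_1(\Phi)\le\Delta_\lambda(R)+e^{-k}$.

Fix $t>0$ with $1+t^2<\lambda^2$, and append to $x$ an independent $N(0,t^2I_D/D)$ vector. The padded input lies in the ball of radius $\lambda$ with probability tending to 1 as $D\to\infty$. Given the enlarged matrix $[R,R']$, its projection is $Rx$ plus Gaussian noise of covariance $t^2R'R'^T/D\to t^2I_k$. Hence $h(x)$ can be predicted from $R$ and a sample of $N(Rx,t^2I_k)$ with error at most $\Delta_\lambda(R)$.

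The sensor transmits such a sample by rejection sampling, as in [17]. Its seed contains $R$ and a list of proposals from $N(0,2t^2I_k)$, and it sends the index of the first accepted proposal. The density ratio is at most $2^{k/2}e^{\|Rx\|^2/(2t^2)}$. By sub-Gaussianity this is at most $e^{Ck}$, except with probability $e^{-2k-1}$. A list of $\lceil(2k+1)e^{Ck}\rceil$ proposals therefore fails with total probability at most $e^{-2k}$, and the index takes $O(k)$ bits.

Any two of the three schemes are joined by at most two steps of the cycle. After rescaling the inputs, use the radius ratio $\sqrt\lambda$ in each step. With $O(\log(1/\epsilon))$ added to the budget, each step at most doubles the error. ∎

### B. Proof of Corollary 2.3

By (3), $\Delta_1(\mathcal G_S)\le3\epsilon$ for some $S=O(b+\log(1/\epsilon))$. We bound $S$ from below by the moment-matching method of Cai and Low [18].

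Their Lemma 1, with Bernstein's bound on polynomial approximation of $|t|$, provides symmetric laws $\nu_0,\nu_1$ on $[-1,1]$. These have equal moments of all orders below $q$, and their values of $\mathrm E|t|$ differ by at least $c_0/q$, for an absolute $c_0>0$.

Let $x_i=at_i/\sqrt M$ for $i\le M$, with the $t_i$ i.i.d. from one of these laws, and take

$$a^2=\min\{1,\ M(20M)^{-1/q}/S\},\qquad h(x)=M^{-1/2}\sum_i\max\{x_i,0\}.$$

The means of $h(x)$ under the two priors differ by at least $ac_0/(2q)$. Each standard deviation is at most $a/\sqrt M$.

After rescaling, each observed coordinate is $\theta t_i+\xi_i$, where $\theta^2=Sa^2/M\le1$. Its density relative to $\gamma$ is at least $e^{-\theta^2/2}$, by Jensen's inequality. The Hermite expansion therefore bounds the $\chi^2$ divergence per coordinate by

$$e^{\theta^2/2}\sum_{j\ge q}4\theta^{2j}/j!\le5\theta^{2q}\le1/(4M).$$

By Pinsker's inequality, the two laws of the whole observation are within total variation $1/2$. Under one of the priors, any predictor thus has error at least $ac_0/(8q)-a/\sqrt M$, which is at least $ac_0/(16q)$ for small $c$. It follows that $a\le48q\epsilon/c_0<1$. The definition of $a$ now gives the claimed bound. ∎

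### C. Proof of Theorem 2.4

*Decoders that do not depend on the distribution.* By (3), we may fix $S$ with $\Delta_1(\mathcal G_S)\le2\epsilon$ and $k\ge44\kappa S$, and we may assume $2^{-k}\le\epsilon$. The $[0,1]$-valued decoders form a weakly compact convex subset of $L^2(N(0,I/S))$. Their risk is convex and weakly lower semicontinuous in the decoder, and affine in $\mu$. Fan's minimax theorem [19] allows the infimum and the supremum over finitely supported $\mu$ to be exchanged under these conditions. So each $f\in\mathcal H_n$ has a decoder $\psi_f$ with root mean squared error at most $2\epsilon$ at every point of the unit ball.

*A finite family of templates.* Symmetrisation and contraction [20] show the following. For any $h\in\mathcal H_d$ and any $\mu$ on the unit ball, there are points $x_1,\dots,x_n$ in the support of $\mu$ such that

$$\mathrm E_\mu|h'-h|\le\frac1n\sum_i|h'(x_i)-h(x_i)|+2\epsilon\qquad\text{for all }h'\in\mathcal H_d. \tag{16}$$

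Choose $A\in\mathbb R^{d\times n}$ such that $AA^T$ is the orthogonal projection onto their span, and put $f=h\circ A\in\mathcal H_n$. Taking $h'=h\circ AA^T$ in (16) gives $\mathrm E|f(A^Tx)-h(x)|\le2\epsilon$.

Fix an $(\epsilon/L)$-net of the unit ball of $\mathbb R^n$ with at most $(3L/\epsilon)^n$ points, and divide $[0,1]$ into $\lceil1/\epsilon\rceil$ equal intervals. For each list of $n$ net points and $n$ intervals, select one member of $\mathcal H_n$ whose values at those points lie in those intervals, if one exists. The selected family $\mathcal F_0$ has $\log|\mathcal F_0|\le2n^2\log(3L/\epsilon)$.

Apply (16) to $f$ and the law of $A^Tx$ rounded to the net. Some $f'\in\mathcal F_0$ is within $3\epsilon$ of $f$ in mean under that law. Undoing the rounding costs $2\epsilon$, so $\mathrm E|f'(A^Tx)-h(x)|\le7\epsilon$.

*The compressed class.* Let $\mathcal F$ consist of the functions

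$$z\mapsto Q_{\psi_{f'}}(z_1\theta_1,\dots,z_k\theta_k),\qquad f'\in\mathcal F_0,\quad\theta_1,\dots,\theta_k\in\mathbb R^n,$$

clipped to $[0,1]$. For $\theta_a=A^TR_a$ and $z=Rx$, the vectors $z_a\theta_a$ are i.i.d. with mean $A^Tx$ and covariance at most $\kappa I$. Lemma 4.7 therefore gives

$$\mathrm E_R\inf_{g\in\mathcal F}\mathrm E_x|g(Rx)-h(x)|\le10\epsilon.$$

By Warren's bound [21], $p$ polynomials of degree at most $k$ in $v$ variables have at most $(8ekp)^v$ sign patterns. We apply it with $v=nk$ to $N$ thresholds at each of $N$ sample points. On any sample, this gives a $1/N$-cover of $\mathcal F$ with at most $|\mathcal F_0|(8ekN^2)^{nk}$ elements. Massart's lemma [20] yields

$$\hat{\mathcal R}_N(\mathcal F)\le\frac1N+\sqrt{\frac{2\log|\mathcal F_0|+2nk\log(8ekN^2)}{N}}.$$

For fixed $R$, the expected risk of the empirical minimiser exceeds the best risk in $\mathcal F$ by at most $2L_\ell$ times this bound, plus the optimisation error. Averaging over $R$ completes the proof. ∎

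## VI. Conclusions and outlook

For dimension-free, distribution-free prediction with fully connected networks, random projection is optimal up to constants among all sensors, including trained and adaptive ones whose control bits are counted. The required target dimension is governed by the amount of Gaussian input noise under which the network's output can still be estimated.

Three questions remain open. Our comparison uses a radius ratio $\lambda>1$, and we do not know whether this slack can be removed for real-valued projections. The decoders are polynomials of degree up to $k$, and we have not shown that they can be trained efficiently. Finally, Theorem 2.4 uses about $(n^2+nk)/\epsilon^2$ examples where about $n$ uncompressed examples suffice, and the exact trade-off between examples and projections is unknown.
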